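# One state is enough: identifying multivariate seasonal regimes with unknown noise and unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a seasonal weather generator, a hidden state selects a time-dependent transformation, which is applied to a random noise. We prove that the motion of these transformations identifies the states. The transformations may follow analytic curves in any Lie group, the noise laws are smooth but otherwise unknown, and the state probabilities vary arbitrarily. Such a model is identifiable for every number of states if and only if it is identifiable for one state. In particular, multivariate location-scale mixtures with time-dependent Cholesky factors are identifiable at every parameter. The whole law of a stationary hidden process is also identified, without any Markov, rank or conditional independence assumption. For affine transformations, a minimum distance method selects the number of states consistently and estimates finite-dimensional seasonal components at the parametric rate. The proof combines Abel's elimination method with Gabber's theorem on characteristic varieties.

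## 1. Introduction

### 1.1. Context and motivation

The hidden states of a weather generator are commonly read as weather types. In the rainfall model of Touron (2017), the amount in state $k$ on day $t$ is a periodic factor $s_k(t)$ times a variable whose law depends only on $k$. The identifiability and consistency theory given there assumes a known number of states, a homogeneous Markov chain with invertible transition matrix, conditionally independent observations, and linearly independent mixtures of exponential laws.

That paper closes by asking for other emission laws, seasonal weights, seasonal transitions, trends, and a way to choose the number of states. It also recalls that likelihood criteria add spurious states when the hidden Markov assumptions fail (Pohle et al., 2017). One question lies behind these requests: do the weather types belong to the data, or to the assumptions? The question is harder for generators of several variables (Touron, 2019b), where joint laws must be specified as well.

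### 1.2. Identification through the dynamics

Nonparametric hidden Markov models are identifiable when the transition matrix is invertible and the emission laws are linearly independent (Allman et al., 2009; Gassiat et al., 2016), or merely distinct (Alexandrovich et al., 2016). Touron (2019a) treats periodic transitions and emissions, up to a relabelling that may change every day. The Markov property can be relaxed in translation models with a common i.i.d. noise (Gassiat and Rousseau, 2016; Gassiat et al., 2020). Autoregressive regimes are handled by Balsells-Rodas et al. (2026) under linear independence conditions on the transition densities. All these results draw their information from a specified form of temporal dependence.

### 1.3. Identification through the calendar

The date can also be viewed as the covariate of a mixture of regressions. The closest results concern a scalar response.

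- Huang et al. (2013) let the weights, means and variances vary, with Gaussian noise. Oh et al. (2026) allow unknown Gaussian scale mixtures as noise laws in a mixture of experts.
- Hunter and Young (2012) and Ma et al. (2021) allow unknown noise, with linear means and constant weights.
- Kitamura and Laage (2018) allow unknown noise and nonparametric means. They treat any number of components with constant weights, and two components with varying weights.

In the last two items the covariate only translates the noise. Translations commute, so Fourier or Laplace transforms reduce the problem to finitely many unknowns at each frequency. This reduction is lost when means and covariances move together. The choice of the number of components in semiparametric regression mixtures is listed as open by Xiang et al. (2019).

### 1.4. Our contribution

We treat an arbitrary Lie group of transformations, in any dimension. Theorem 1 shows that mixing creates no new ambiguity: identifiability with one state implies identifiability with any number of states. Theorem 2 recovers the hidden process without specifying its dynamics. Theorem 3 compares the true model with competitors whose noise is completely arbitrary, and Theorem 4 deals with estimation.

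Section 2 contains these results and their proofs. Section 3 applies them to weather generators, treats integer periods, and examines the assumptions. Section 4 lists what remains open.

Several ideas are borrowed. Nonstationarity is a known source of identifiability in source separation (Hyvärinen and Morioka, 2016). Removing unknown functions by differentiation goes back to Abel; see Pirio (2005). Gabber's theorem was used to obtain finiteness properties of Lie algebra modules by Fernando (1990). The estimation argument follows the minimum distance tradition of Henna (1985), Chen (1995), and Heinrich and Kahn (2018).

## 2. Model

### 2.1. Model description

#### 2.1.1. Transformation groups

Let $G$ be a connected Lie group acting smoothly on a manifold $\mathsf Y$. Let $\mathfrak g$ be its Lie algebra and $U$ its enveloping algebra. Two examples on $\mathbb R^p$ will recur:

- the *affine group* of maps $u\mapsto m+Au$ with $\det A>0$;
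- the *Cholesky group*, in which $A$ is lower triangular with positive diagonal.

Let $\mathcal D'$ be the dual of $C_c^\infty(\mathsf Y)$. It contains the finite signed measures. We write $g\mu$ for the image of $\mu\in\mathcal D'$ under $g\in G$. The formula
$$Z\mu=\frac{d}{ds}\exp(sZ)\mu\Big|_{s=0},\qquad Z\in\mathfrak g,$$
makes $\mathcal D'$ a $\mathfrak g$-module.

We call $\mu$ *regular* if $D\mu$ is an absolutely continuous finite signed measure for every $D\in U$. The regular measures form a $G$-stable submodule $\mathcal S$. For affine maps, a density $f$ is regular as soon as $(1+|u|)^{|\alpha|}\partial^\alpha f$ is integrable for every $\alpha$. This covers Gaussian, Student and Cauchy laws, and a dense set of densities in $L^1$. No moment is required.

Let $\mathfrak h$ be a subalgebra of $\mathfrak g$. A vector of a $\mathfrak g$-module is *$\mathfrak h$-finite* if it lies in a finite-dimensional $\mathfrak h$-stable subspace $W$. Such vectors form a $\mathfrak g$-submodule, because $W+\mathfrak gW$ is again $\mathfrak h$-stable.

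#### 2.1.2. Formulation of the model

Let $I$ be an open interval. A *profile* is a real-analytic map $g:I\to G$. Day $t$ has a known position $x_t\in I$, a hidden state $X_t\in\{1,\dots,K\}$ and a hidden noise $\varepsilon_t\in\mathsf Y$. We observe
$$Y_t=g_{X_t}(x_t)\,\varepsilon_t,\qquad \mathbb P(X_t=k,\ \varepsilon_t\in\cdot\,)=\pi_k(x_t)\,\mu_k .$$
The law of $Y_t$ is therefore $P_{x_t}$, where
$$P_x=\sum_{k=1}^K\pi_k(x)\,g_k(x)\mu_k. \tag{1}$$
A *model* consists of distinct profiles $g_k$, probability measures $\mu_k$ and positive weight functions $\pi_k$. The weights need not be continuous, and Section 2.2 does not use the fact that they sum to one.

In Section 2.2, $P_x$ is known on a set $\mathcal X$ with an accumulation point in $I$. One example is $I=\mathbb R$, with $1$-periodic profiles and $x_t=t/T\bmod 1$ for an irrational period $T$. Another is a trend in rescaled time. Integer periods are treated in Sections 2.3 and 3.2.

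We call a set *discrete* if it has no accumulation point in $I$. Two models *coincide* if, after relabelling, they have the same profiles and noise laws, and the same weights on $\mathcal X$ outside a discrete set.

For two profiles $g$ and $h$, put
$$r=g^{-1}h,\qquad Z_{g,h}(x)=r'(x)\,r(x)^{-1}\in\mathfrak g .$$
Let $\mathfrak h(g,h)$ be the Lie algebra generated by the values of $Z_{g,h}$. By analyticity, the values on any subinterval generate the same algebra. It is zero exactly when $h=gc$ for a constant $c\in G$, and we then call $g$ and $h$ *equivalent*. Such a constant can be absorbed into the noise.

### 2.2. Identifiability

We first state the results. Assumptions (A1) to (A4) follow them.

**Theorem 1.** *Let $\mathcal G$ be a set of profiles. Assumption (A1) holds if and only if any two models with profiles in $\mathcal G$ and regular noise laws that have the same $P_x$ on $\mathcal X$ coincide. Their numbers of states are not assumed equal or bounded.*

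**Theorem 2.** *Let $x_t=t/T\bmod 1$ with $T$ irrational, and let $\mathcal G$ be a set of $1$-periodic profiles satisfying (A1). Consider two hidden processes satisfying (A2), with profiles in $\mathcal G$, that give the same law to $(Y_t)$. After a single relabelling, they have the same profiles, and for each $\ell$ they give the same law to $(X_{t+i},\varepsilon_{t+i})_{1\le i\le\ell}$ for all but finitely many $t$. If both hidden processes are stationary, they have the same law.*

**Theorem 3.** *Let the model (1) satisfy (A3). Suppose that*
$$P_x=\sum_{l=1}^{L}\tilde\pi_l(x)\,\tilde g_l(x)\tilde\mu_l,\qquad x\in\mathcal X,$$
*with arbitrary profiles, arbitrary probability measures and nonnegative weights. Then each $g_k$ is equivalent to some $\tilde g_l$, so that $L\ge K$. If $L=K$ and (A4) holds, the two models coincide once constants are absorbed into the noise.*

**(A1)** The one-state model is identifiable: if $g,h\in\mathcal G$ and regular probability measures $\mu,\nu$ satisfy $g(x)\mu=h(x)\nu$ for all $x\in I$, then $g=h$.

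**(A2)** For each $\ell$ and each word $\kappa\in\{1,\dots,K\}^\ell$, there is a probability measure $\mu_\kappa$ on $\mathsf Y^\ell$, regular for $G^\ell$, such that for all $t$,
$$\mathbb P\big((X_{t+i})_{i\le\ell}=\kappa,\ (\varepsilon_{t+i})_{i\le \ell}\in\cdot\,\big)=\mathbb P\big((X_{t+i})_{i\le\ell}=\kappa\big)\,\mu_\kappa .$$

**(A3)** The profiles are pairwise non-equivalent, and each $\mu_k$ is *free*: for every $Z\ne0$ in $\mathfrak g$, the module $U\mu_k$ contains no nonzero $\mathbb RZ$-finite vector.

**(A4)** The group $G$ preserves no probability measure, and $\mathfrak h(g_k,g_l)=\mathfrak g$ for all $k\neq l$.

**Comments.** Apart from regularity, (A2) holds for every stationary process $(X_t,\varepsilon_t)$. It also holds for an arbitrary state process when the noises are regular and conditionally independent, each with a law depending only on the current state. Assumption (A4) holds if $G$ contains a nonzero translation of $\mathbb R^p$ and the coordinates of each $Z_{g_k,g_l}$ are linearly independent functions. The next proposition makes (A1) and (A3) explicit.

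**Proposition 1.** *Let $G$ be a group of affine maps of $\mathbb R^p$.*

1. *It suffices to check (A1) for nondegenerate Gaussian laws $\mu,\nu$.*
2. *In the Cholesky group, every set of pairwise non-equivalent profiles satisfies (A1), and every regular probability measure is free.*
3. *A probability measure that solves no nonzero linear partial differential equation with polynomial coefficients is free.*
4. *If $G$ consists of translations, every probability measure is free.*

Thus, for affine profiles, identifiability with one Gaussian state implies identifiability with any number of states and any regular noise.

#### 2.2.1. Finite vectors

We use the following case of Gabber's theorem (Gabber, 1981, Theorem I). Let $\mathfrak h$ be a finite-dimensional real Lie algebra, and let $M$ be a $U(\mathfrak h)$-module generated by a finite-dimensional space $W$. Filter it by $M_j=U_j(\mathfrak h)W$, where $U_j(\mathfrak h)$ is spanned by products of at most $j$ elements. Then $\operatorname{gr}M$ is a module over the symmetric algebra $S(\mathfrak h)$, and *the radical of its annihilator is closed under the Poisson bracket*. On $\mathfrak h$, this bracket is the Lie bracket.

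**Lemma 1.** *Let $\psi\not\equiv0$ be an analytic curve, defined on an interval $J$, in a finite-dimensional subspace of a $\mathfrak g$-module. Suppose that*
$$\psi'(x)=Z(x)\psi(x)+a(x)\psi(x),$$
*where $Z:J\to\mathfrak g$ and $a:J\to\mathbb R$ are analytic. Then the values of $\psi$ are $\mathfrak h$-finite, where $\mathfrak h$ is the Lie algebra generated by $Z(J)$.*

*Proof.* Let $W$ be the span of $\psi(J)$, and let $M=U(\mathfrak h)W$. Since $\psi'(x)\in W$, we have $Z(x)\psi(x)\in W$. Hence
$$Z(x)\cdot\psi(x)=0\quad\text{in }\operatorname{gr}M. \tag{2}$$

Let $\mathfrak p$ be a prime ideal of $S(\mathfrak h)$ containing the annihilator of $\operatorname{gr}M$, and let $\mathbb F$ be the fraction field of $S(\mathfrak h)/\mathfrak p$. By Nakayama's lemma, $\operatorname{gr}M\otimes\mathbb F\ne0$. The image of $W$ spans this vector space over $\mathbb F$, so the real linear map $W\to\operatorname{gr}M\otimes\mathbb F$ is nonzero. By analyticity, the image of $\psi(x)$ is nonzero except at isolated points. Equation (2) gives $Z(x)\in\mathfrak p$ away from these points, and then everywhere by continuity.

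All the $Z(x)$ thus belong to the radical of the annihilator. By Gabber's theorem their iterated brackets do too, so the radical contains $\mathfrak h$. All homogeneous elements of $S(\mathfrak h)$ of large degree therefore annihilate $\operatorname{gr}M$, and $M$ is finite-dimensional. ∎

**Lemma 2.** *If a nonzero finite signed measure $\psi$ is $\mathfrak h$-finite, then the group $H$ generated by $\exp\mathfrak h$ preserves a probability measure. If $\psi$ is regular, this measure can be chosen regular.*

*Proof.* A finite-dimensional $\mathfrak h$-stable space $W\subset\mathcal D'$ is $H$-stable. Indeed, for $Z\in\mathfrak h$ and $\phi\in W$, the curve $s\mapsto\exp(-sZ)\,e^{sZ|_W}\phi$ has zero derivative.

The span $W_0$ of $H\psi$ is therefore a finite-dimensional space of measures. The group $H$ acts on it isometrically in total variation, so the closure $\bar H$ of its image in $GL(W_0)$ is compact. Integration against Haar measure gives a nonzero, finite, $H$-invariant measure
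$$\nu=\int_{\bar H}|b\psi|\,db .$$
We normalize it to have mass one.

Now let $\psi$ be regular. Then $\nu$ is absolutely continuous, and we smooth it in a way that commutes with $H$. All elements of $M=U\psi$ are $\mathfrak h$-finite measures. The annihilator $\mathfrak n$ of $M$ in $\mathfrak g$ is an ideal, and hence is stable under $\operatorname{Ad}G$. It follows that $Z\in\mathfrak n$ if and only if $Zg\psi=0$ for all $g\in G$. So $\mathfrak n$ is the Lie algebra of the closed normal subgroup $N$ that fixes every $g\psi$. This subgroup fixes $W_0$ pointwise, and hence fixes $\nu$.

Choose a finite-dimensional $\mathfrak h$-stable space $W\subset M$ large enough that its annihilator in $\mathfrak g$ is $\mathfrak n$. The operator norm of $Z|_W$ in total variation is an $\operatorname{Ad}H$-invariant norm on $\mathfrak g/\mathfrak n$. Hence $\operatorname{Ad}H$ also preserves an inner product on $\mathfrak g/\mathfrak n$.

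Take a smooth radial probability density with small support on $\mathfrak g/\mathfrak n$. Its image $\chi$ under the exponential map is a smooth probability measure on $G/N$, invariant under conjugation by $H$. The measure $\int g\nu\,\chi(dg)$ is then $H$-invariant. It is regular because all derivatives fall on $\chi$. ∎

The next lemma allows us to discard the irregular part of a competing model.

**Lemma 3.** *For every submodule $M\subset\mathcal D'$ there is a submodule $\mathcal T(M)$, with $\mathcal T(M)\cap M=0$, that has the following property. For any subalgebra $\mathfrak h$, if $M$ has no nonzero $\mathfrak h$-finite vector, then neither has $\mathcal D'/\mathcal T(M)$.*

*Proof.* By Zorn's lemma, choose $\mathcal T(M)$ maximal among the submodules that meet $M$ only in $0$. Then $M$ embeds in the quotient, and by maximality it meets every nonzero submodule of the quotient nontrivially. Apply this to the submodule of $\mathfrak h$-finite vectors. ∎

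#### 2.2.2. Elimination

A *$g$-term* on an interval $J\subset I$ is a curve $x\mapsto g(x)\psi(x)$, where $\psi=\sum_j a_j\psi_j$ is a finite sum with $a_j$ analytic on $J$ and $\psi_j\in\mathcal D'$. For a finite-dimensional space $\mathcal A$ of analytic functions, let $\mathcal B(g,\mathcal A)$ be the space of $g$-terms with all $a_j\in \mathcal A$.

For a profile $h$, put $\nabla_h=d/dx-h'h^{-1}$. This is a first-order differential operator on $J\times\mathsf Y$. Since $Z_{g,h}=\operatorname{Ad}_{g^{-1}}(h'h^{-1})-g^{-1}g'$, we have
$$\nabla_h(g\psi)=g\,(\psi'-Z_{g,h}\psi). \tag{3}$$
An *eliminator built on $h_1,\dots,h_N$* is a finite product of operators $\nabla_{h_l}-a$, where each $a$ is an analytic scalar function.

**Lemma 4.**

1. *Given $\mathcal A_1,\dots,\mathcal A_N$, there is, on some subinterval, an eliminator built on $h_1,\dots,h_N$ that annihilates every $\mathcal B(h_l,\mathcal A_l)$.*
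2. *Let $\mathcal T$ be a submodule such that $\mathcal D'/\mathcal T$ has no nonzero $\mathfrak h(g,h_l)$-finite vector, for any $l$. If an eliminator built on $h_1,\dots,h_N$ annihilates a $g$-term $g\psi$ on a subinterval, then $\psi$ takes its values in $\mathcal T$.*

*Proof.* By (3), each factor maps a space $\mathcal B(g,\mathcal A)$ into a space $\mathcal B(g,\mathcal A')$ with $\mathcal A'$ finite-dimensional. Take $b\neq0$ in $\mathcal A_1$, and restrict to an interval on which $b$ does not vanish. Since $Z_{h_1,h_1}=0$, the operator $\nabla_{h_1}-b'/b$ maps $\mathcal B(h_1,\mathcal A_1)$ into $\mathcal B(h_1,\mathcal A_1')$, where
$$\mathcal A_1'=\{a'-ab'/b:\ a\in \mathcal A_1\}$$
has smaller dimension. Finitely many such steps annihilate the first space. We then treat the image of the second space in the same way, and so on. This proves the first claim.

For the second, apply the factors one at a time. By (3) they produce terms $g\psi_i$, with $\psi_0=\psi$ and
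$$\psi_i=\psi_{i-1}'-Z_{g,h_{l_i}}\psi_{i-1}-a_i\psi_{i-1}.$$
The last of these curves is zero. If $\psi_i$ vanishes modulo $\mathcal T$, then Lemma 1, applied in $\mathcal D'/\mathcal T$, shows that $\psi_{i-1}$ does too. So $\psi$ takes its values in $\mathcal T$ on the subinterval, and by analyticity on all of $J$. ∎

**Proposition 2.** *Let $g_1,\dots,g_N$ be profiles, and let $W_1,\dots,W_N$ be finite-dimensional spaces of finite signed measures. There is a discrete set $\mathcal Z$ with the following property. Suppose that $x\notin \mathcal Z$ and*
$$\sum_{k=1}^N g_k(x)\psi_k=0,\qquad \psi_k\in W_k. \tag{4}$$
*Then $\psi_k\in\mathcal T$ for every submodule $\mathcal T$ such that $\mathcal D'/\mathcal T$ has no nonzero $\mathfrak h(g_k,g_l)$-finite vector for any $l\ne k$.*

*Proof.* The group $G$ acts strongly continuously on the Banach space $C_0(\mathsf Y)$. By Nelson (1959), the vectors $\varphi$ with analytic orbit maps are dense in such a representation. For these $\varphi$, the linear forms
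$$(\psi_k)_k\mapsto\sum_k\langle g_k(x)\psi_k,\varphi\rangle$$
depend analytically on $x$. Their common kernel is the solution space of (4).

Let $\mathcal Z$ be the set where the rank of these forms is not maximal. It lies in the zero set of a nonzero analytic minor, so it is discrete. If $x\notin \mathcal Z$, Cramer's rule extends a solution at $x$ to an analytic solution $(\psi_k(\cdot))_k$ near $x$.

By Lemma 4(1), an eliminator built on the $g_l$, $l\ne k$, annihilates all the terms $g_l\psi_l$ with $l\ne k$. It therefore annihilates $g_k\psi_k$, and Lemma 4(2) applies. ∎

#### 2.2.3. Proofs of the identifiability results

*Proof of Theorem 1.* Necessity of (A1) is the case of two one-state models.

Conversely, assume (A1), and let $g\ne h$ in $\mathcal G$. We claim that $\mathcal S$ has no nonzero $\mathfrak h(g,h)$-finite vector. Otherwise, Lemma 2 gives a regular probability measure $\mu$ with $Z_{g,h}(x)\mu=0$ for all $x$. With $r=g^{-1}h$,
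$$\frac d{dx}\,r^{-1}\mu=-r^{-1}Z_{g,h}\,\mu=0 .$$
So $r^{-1}\mu$ is a constant regular law $\nu$, and $g\mu=h\nu$. This contradicts (A1).

Proposition 2 with $\mathcal T=\mathcal T(\mathcal S)$ now yields the following fact.

> $(\ast)$ For distinct $g_k\in\mathcal G$ and finite-dimensional $W_k\subset\mathcal S$, the sum $\sum_k g_k(x)W_k$ is direct for $x$ outside a discrete set.

Given two models, list the profiles $g$ that occur in either. Attach to each the span of its noise laws $\mu_g,\tilde\mu_g$, and give weight zero to a profile in a model where it is absent. Outside a discrete subset of $\mathcal X$, which cannot be all of $\mathcal X$, fact $(\ast)$ gives
$$\pi_g(x)\mu_g=\tilde\pi_g(x)\tilde\mu_g\quad\text{for every }g .$$
Taking total masses shows that the weights agree. Hence the same profiles occur in both models, with the same noise laws. ∎

*Proof of Theorem 2.* By Theorem 1 we may label the states so that the profiles agree. For a word $\kappa$ of length $\ell$, define a profile in $G^\ell$ by
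$$g_\kappa(x)=\big(g_{\kappa_i}(x+i/T)\big)_{1\le i\le\ell}.$$
These profiles satisfy (A1). Indeed, suppose that $g_\kappa\mu=g_{\kappa'}\nu$ with $\mu,\nu$ regular. Marginals of regular laws are regular, so the $i$th marginal and (A1) for $\mathcal G$ give $\kappa_i=\kappa_i'$.

By (A2), the law of $(Y_{t+i})_{i\le\ell}$ is
$$\sum_\kappa\mathbb P\big((X_{t+i})_{i\le \ell}=\kappa\big)\,g_\kappa(x_t)\mu_\kappa .$$
Apply $(\ast)$ to $G^\ell$ and the spaces spanned by $\mu_\kappa$ and $\tilde\mu_\kappa$. The two expansions agree term by term unless $x_t$ lies in a finite subset of $[0,1]$. The $x_t$ are distinct, so this excludes finitely many $t$. ∎

*Proof of Theorem 3.* Absorb constants into the competing noise laws so that equivalent profiles become equal, and group the terms by profile. Put $\mathcal T_k=\mathcal T(U\mu_k)$. By (A3) and Lemma 3, $\mathcal D'/\mathcal T_k$ has no nonzero $\mathfrak h$-finite vector for any $\mathfrak h\ne0$. Proposition 2 gives, for $x\in\mathcal X$ outside a discrete set,
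$$\pi_k(x)\mu_k-\sum_{l:\ \tilde g_l=g_k}\tilde\pi_l(x)\tilde\mu_l\in\mathcal T_k. \tag{5}$$
As $\mu_k\notin\mathcal T_k$, the sum is not empty. This proves the first claim.

If $L=K$, we may assume $\tilde g_k=g_k$. Let $\mathcal T$ be the module of $\mathfrak g$-finite distributions. The quotient $\mathcal D'/\mathcal T$ has no nonzero $\mathfrak g$-finite vector. To see this, let $W$ be finite-dimensional with $\mathfrak gW\subset W+\mathcal T$. Then $\mathfrak gW\subset W+W'$ for a finite-dimensional submodule $W'$, so $W+W'$ is a submodule and $W\subset\mathcal T$.

Under (A4), Proposition 2 therefore shows that $\pi_k(x)\mu_k-\tilde\pi_k(x)\tilde\mu_k$ is $\mathfrak g$-finite. Since $G$ preserves no probability measure, Lemma 2 forces it to be zero. ∎

*Proof of Proposition 1.* The invertible affine maps that preserve a probability measure not carried by a hyperplane form a compact group (Billingsley, 1966). Such a group has a fixed point and an invariant inner product, so it preserves a nondegenerate Gaussian law.

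Suppose that $g\mu=h\nu$ with $\mu,\nu$ regular, and fix $x_0\in I$. The maps $r(x)r(x_0)^{-1}$ preserve $\mu$, and hence a common Gaussian law $\gamma$. Then $g(x)\gamma=h(x)\,r(x_0)^{-1}\gamma$ for all $x$, which proves (1).

By uniqueness of the Cholesky factorization, only the identity of the Cholesky group preserves a nondegenerate Gaussian law. Together with the previous paragraph and Lemma 2, this proves (2).

If $D\mu$ is $\mathbb RZ$-finite with $Z\neq0$, then $R(Z)D\mu=0$ for a nonzero polynomial $R$, and $R(Z)$ is a nonzero differential operator. In case (3), $R(Z)D$ must be the zero operator. The same holds in case (4), because $R(Z)D$ has constant coefficients and the Fourier transform of $\mu$ does not vanish near the origin. The algebra of differential operators with polynomial coefficients has no zero divisors, so $D\mu=0$. ∎

**Remarks.**

- The condition in Proposition 1(3) holds for a residual set of laws in the weak topology. The laws annihilated by a nonzero operator of bounded order and degree form a closed set. This set misses the dense set of finitely supported laws with sufficiently many atoms in general position.
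- The covariate may range over an open convex subset of $\mathbb R^q$. Normalize the finitely many Cholesky profiles of two models at one point, and restrict them to a line through that point and a point where the distinct ones all differ. Theorem 1 then identifies the experts of a multivariate heteroscedastic mixture of experts, whatever the positive gating functions.

### 2.3. Estimation and choice of the number of states

Here $G$ is a closed connected group of affine maps of $\mathbb R^p$, and $x_1,\dots,x_n\in[0,1]$. The design and the dependence may change with $n$, while the model (1) stays fixed. We choose:

- a finite-dimensional space $\mathcal E$ of functions analytic near $[0,1]$, containing the constants;
- a compact set $\mathcal C$ of maps $g:[0,1]\to G$ with coefficients in $\mathcal E$ and $g(0)=\mathrm{id}$;
- a bounded, weak-$*$ closed set $\mathcal W\subset L^\infty[0,1]$ of nonnegative functions with integral one.

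Let $\Theta_L$ be the set of lists $\theta=(w_k,g_k,\nu_k)_{k\le L}$ with $w_k\in\mathcal W$, $g_k\in\mathcal C$, and arbitrary nonnegative measures $\nu_k$ whose masses sum to at most one. Define measures on $[0,1]\times\mathbb R^p$ by
$$\Phi_\theta=dx\,\sum_k w_k(x)\,g_k(x)\nu_k,\qquad \hat\Phi_n=\frac1n\sum_{t=1}^n\delta_{(x_t,Y_t)} .$$
With $\gamma$ the standard Gaussian law, we use the norm
$$\|\Phi\|^2=\iint\Phi\big([0,x]\times(-\infty,y]\big)^2\,dx\,\gamma(dy).$$
Put
$$\Delta_n=\sup_{x\in[0,1]}\big|n^{-1}\#\{t:x_t\le x\}-x\big|,\qquad r_n=n^{-1/2}+\Delta_n .$$
Assume that $\Delta_n\to0$, and take $\lambda_n\to0$ with $\lambda_n/r_n\to\infty$. Set
$$\hat K=\min\Big\{L:\ \inf_{\theta\in\Theta_L}\|\hat\Phi_n-\Phi_\theta\|\le\lambda_n\Big\}.$$
Let $\hat\theta\in\Theta_{\hat K}$ be a measurable choice that attains the infimum to within $n^{-1/2}$.

**(A5)** The true weights are positive, have bounded variation and sum to one. With $c_k=\int_0^1\pi_k$, $w_k=\pi_k/c_k$ and $\nu_k=c_k\mu_k$, the list $\theta^*=(w_k,g_k,\nu_k)_{k\le K}$ belongs to $\Theta_K$. The strong mixing coefficients of $(Y_t)$ have a sum that is bounded uniformly in $n$.

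**Theorem 4.** *Under (A3) and (A5), the following hold up to relabelling.*

1. *$\mathbb P(\hat K=K)\to1$, and $\hat g_k\to g_k$ in probability.*
2. *If $\mathcal W\subset\mathcal E$, then $\max_k\big(\|\hat g_k-g_k\|_\infty+\|\hat w_k-w_k\|_\infty\big)=O_{\mathbb P}(r_n)$.*
3. *If (A4) holds, then $\hat\nu_k\to\nu_k$ weakly, in probability.*

**Comments.** The procedure uses no upper bound on $K$, no model for the dependence and no smoothing of the noise. In parts (1) and (3), the weights may range over an infinite-dimensional class.

*Proof.* Write $\Phi^*=\Phi_{\theta^*}$. Integration by parts gives, for each test function $\chi$ on $(0,1)\times\mathbb R^p$,
$$|\langle\Phi,\chi\rangle|\le C_\chi\|\Phi\|. \tag{6}$$

*Step 1: limits.* Let $\theta_n\in\Theta_L$ with $L\le K$ and $\|\Phi_{\theta_n}-\Phi^*\|\to0$. Along a subsequence, $w_{k,n}\to\bar w_k$ weak-$*$, $g_{k,n}\to\bar g_k$, and $\nu_{k,n}\to\bar\nu_k$ vaguely. The functions $x\mapsto\int\chi(x,g_{k,n}(x)u)\,\nu_{k,n}(du)$ converge pointwise and boundedly, hence in $L^1$. So $\Phi_{\theta_n}\to\Phi_{\bar\theta}$ as distributions, and (6) gives $\Phi_{\bar\theta}=\Phi^*$.

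The marginals of $\bar\theta$ thus equal $P_x$ for almost every $x$. By Theorem 3 and the normalization at $0$, we have $L=K$ and, after relabelling, $\bar g_k=g_k$. By (5), $w_k(x)\nu_k$ and $\bar w_k(x)\bar\nu_k$ agree modulo $\mathcal T_k$ for almost every $x$. Integrating over $x$ and using $\nu_k\notin\mathcal T_k$, we obtain
$$\bar\nu_k-\nu_k\in\mathcal T_k,\qquad \bar w_k=w_k. \tag{7}$$
Under (A4), Theorem 3 also gives $\bar\nu_k=\nu_k$. The limiting masses then sum to one, so the vague convergence is weak convergence.

*Step 2: an inverse inequality.* Assume $\mathcal W\subset\mathcal E$. Let $e(\theta)$ be the error in part (2), minimized over relabellings. We claim that
$$e(\theta)\le C\,\|\Phi_\theta-\Phi^*\|,\qquad\theta\in\Theta_K. \tag{8}$$
Otherwise there is a sequence with $e_n=e(\theta_n)>0$ and $\|\Phi_{\theta_n}-\Phi^*\|=o(e_n)$. Since $e_n$ is bounded, Step 1 applies and $e_n\to0$. Along a further subsequence,
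$$\frac{w_{k,n}-w_k}{e_n}\to\dot w_k,\qquad \frac{g_{k,n}-g_k}{e_n}\to g_k\Xi_k .$$
These limits are not all zero. The curves $\Xi_k$ are analytic with values in $\mathfrak g$, and the normalizations give $\Xi_k(0)=0$ and $\int\dot w_k=0$.

Put $\theta_n^\circ=(w_k,g_k,\nu_{k,n})_k$. For a test function $\chi$, the quotients
$$\frac{w_{k,n}(x)\,\chi(x,g_{k,n}(x)u)-w_k(x)\,\chi(x,g_k(x)u)}{e_n}$$
converge uniformly and are supported in a fixed compact set. Hence, as distributions,
$$\frac{\Phi_{\theta_n}-\Phi_{\theta_n^\circ}}{e_n}\to\dot\Phi:=\sum_l g_l\,(\dot w_l+w_l\Xi_l)\,\bar\nu_l .$$
By (6), it follows that
$$\sum_l w_l\,g_l\,\frac{\nu_{l,n}-\nu_l}{e_n}\to-\dot\Phi. \tag{9}$$

Fix $k$. The operator $\nabla_{g_k}-w_k'/w_k$ annihilates $\mathcal B(g_k,\mathbb Rw_k)$. By Lemma 4(1), on some subinterval there is an eliminator $E$, built on the $g_l$ with $l\ne k$, such that
$$\Lambda=E\circ(\nabla_{g_k}-w_k'/w_k)$$
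annihilates every $\mathcal B(g_l,\mathbb Rw_l)$ and all terms of $\dot\Phi$ with $l\neq k$. This operator does not depend on $n$, so (9) gives $\Lambda\dot\Phi=0$. By (3), this says that $E$ annihilates
$$g_k\,w_k\big((\dot w_k/w_k)'+\Xi_k'\big)\bar\nu_k .$$
Lemma 4(2) and (7) now show that
$$\big((\dot w_k/w_k)'(x)+\Xi_k'(x)\big)\nu_k\in\mathcal T_k\cap U\mu_k=\{0\},\qquad 0<x<1.$$
Since $\mu_k$ is free, $\Xi_k'=0$, and then $(\dot w_k/w_k)'=0$. The normalizations give $\Xi_k=0$ and $\dot w_k=0$. This holds for every $k$, a contradiction.

*Step 3: sampling error.* The mixing assumption bounds the variance of $\hat\Phi_n([0,x]\times(-\infty,y])$ by $C/n$, uniformly in $(x,y)$.

For fixed $u$ and $y$, each coordinate of $g_k(\cdot)u-y$ lies in $\mathcal E$. Nonzero elements of $\mathcal E$ have a uniformly bounded number of zeros in $[0,1]$. So the indicator of $\{g_k(x)u\le y\}$ has uniformly bounded variation in $x$, and the same is true of $P_x((-\infty,y])$. Koksma's inequality bounds the bias by $C\Delta_n$. Therefore
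$$\|\hat\Phi_n-\Phi^*\|=O_{\mathbb P}(r_n).$$

By Step 1, $\inf_{\theta\in\Theta_L}\|\Phi_\theta-\Phi^*\|>0$ for $L<K$. The choice of $\lambda_n$ then gives $\mathbb P(\hat K=K)\to1$. On this event,
$$\|\Phi_{\hat\theta}-\Phi^*\|\le2\|\hat\Phi_n-\Phi^*\|+n^{-1/2}.$$
Parts (1) and (3) follow from Step 1, and part (2) follows from (8). ∎

## 3. Application to weather generators

### 3.1. Rainfall and other variables

On wet days, the model of Touron (2017) reads $\log Y_t=\log s_{X_t}(t)+\varepsilon_t$. The group is that of translations of the line, so (A3) and (A4) hold for arbitrary noise as soon as the $s_k$ are pairwise non-proportional. The weight $\pi_k$ is now the probability of being in state $k$ and having rain. Dry days cannot be allocated to the states by this method, because every scaling fixes zero.

Now let $Y_t$ collect several variables, such as temperatures, log wind speeds and log rainfall amounts on wet days, possibly at several sites. Consider
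$$Y_t=m_{X_t}(x_t)+A_{X_t}(x_t)\,\varepsilon_t,$$
where $A_k$ is lower triangular with positive diagonal. The means, spreads and correlations may then be seasonal in each state.

By Proposition 1 and Theorem 1, this model is identifiable for all non-equivalent profiles and all regular noise laws. Logarithms of finite mixtures of exponential or gamma variables are regular. A change in the frequency of a weather type can therefore be distinguished from a change in the weather it brings. If the hidden process is stationary and satisfies (A2), Theorem 2 also identifies its transition probabilities and spell lengths, whether or not it is Markov.

### 3.2. Integer periods

For complete years of $T$ days, $\Delta_n\le1/T$. Theorem 4 thus gives the rate $n^{-1/2}$ when the number of years is at most of order $T$. For comparison, the record studied by Touron (2017) has 66 years of 365 days.

For a fixed integer period, the seasonal components are identified exactly once the period is large enough.

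**Theorem 5.** *In the setting of Section 2.3, let $\mathcal E$ be the space of $1$-periodic trigonometric polynomials of degree at most $d$, and let $\mathcal W\subset\mathcal E$. Let $\theta^*\in\Theta_K$ have positive weights and satisfy (A3), and suppose that $\int e^{c|u|}\mu_k(du)<\infty$ for all $k$ and some $c>0$. There is a $T_0$ such that, for every integer $T\ge T_0$, any $\theta\in\Theta_L$ with $L\le K$ and the true marginals at the points $j/T$ has $L=K$ and the true pairs $(w_k,g_k)$, up to relabelling.*

*Proof.* Suppose that there are counterexamples $\theta_n\in\Theta_L$ with periods $T_n\to\infty$. For $T_n>d$, the grid average of $w_{k,n}$ is one. So $w_{k,n}(x)\ge1$ at some grid point $x$, where $g_{k,n}(x)\nu_{k,n}\le P_x$. The $\nu_{k,n}$ therefore have a uniformly bounded exponential moment. Along a subsequence chosen as in Step 1, all their moments converge.

Let $\varphi$ be a polynomial of degree $j$. Its integral against the marginal at $x$ is a trigonometric polynomial of degree at most $(j+1)d$. Hence it is the same under $\theta_n$ and $\theta^*$ for every $x$, as soon as $T_n>2(j+1)d$. The limit $\bar\theta$ thus has the true moments, and so the true marginals. Step 1 gives $L=K$, $\bar g_k=g_k$ and (7). Since the $\theta_n$ are counterexamples, $e(\theta_n)>0$.

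We now repeat Step 2 with test functions $\chi(x)\varphi(y)$, where $\chi$ is smooth with compact support and $\varphi$ is a polynomial. Each of them annihilates $\Phi_{\theta_n}-\Phi^*$ for large $n$, so (9) holds against them. Their span is preserved by the transpose of $\Lambda$, because affine vector fields preserve polynomials.

It follows that $\Lambda\dot\Phi(x)$ annihilates all polynomials. This distribution is obtained from $\bar\nu_k$ by an affine map and a differential operator with polynomial coefficients, so its Fourier transform is analytic in a strip. Hence $\Lambda\dot\Phi=0$, and Step 2 ends in the same contradiction. ∎

### 3.3. Role of the assumptions

*Assumption (A1) can fail.* For wind directions acted on by rotations, every profile preserves the uniform law on the circle. The model is then not identifiable, even with one state.

*The group must be finite-dimensional.* Allow all increasing diffeomorphisms of the line, normalized at $x_0$, and noise with a positive smooth density. The one-state model is identifiable, since $g(x)=F_x^{-1}\circ F_{x_0}$, where $F_x$ is the distribution function of $P_x$. The same formula writes every mixture as a one-state model.

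*Regularity cannot be dropped from Theorem 1.* Let $b:I\to(0,1)$ be analytic and nonconstant. Put $g_1u=bu$, $g_2u=b+(1-b)u$ and $g_3u=u$. These profiles satisfy (A1), yet the uniform law $\upsilon$ on $[0,1]$ satisfies
$$b\,g_1\upsilon+(1-b)\,g_2\upsilon=g_3\upsilon .$$

*The last claim of Theorem 3 needs a condition such as (A4).* Give these three profiles the standard Gaussian noise $\gamma$ and the weights $b/2$, $(1-b)/2$ and $1/2$. For small $\eta>0$, replace the noises by $\gamma-\eta\upsilon$, $\gamma-\eta\upsilon$ and $\gamma+\eta\upsilon$, and move their masses into the weights. This is a different three-state model with the same marginals.

## 4. Conclusion and future work

Weather types that respond differently to the calendar can be identified without a parametric noise law or a model for their succession. For Lie groups of transformations and regular noise, the only obstruction is one that already appears with a single state. In the affine case, this leads to a consistent choice of the number of states and to parametric rates for finite-dimensional seasonal components.

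Several questions remain open.

- For a fixed integer period, Theorem 5 does not identify the noise laws. Its threshold $T_0$ depends on the true model and is not explicit.
- We prove no rate for the noise laws or the mean frequencies $c_k$. Such rates should depend on the tails of the noise.
- The profiles are assumed analytic, and rounding of the observations is not treated.
- The minimum distance criterion is convex in the noise laws but need not be convex in the profiles. We have not studied its computation or fitted it to data.
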